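# Cluster-Specific Feature Selection for the $k$-means Clustering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that polylogarithmically many features per cluster suffice to describe a nearly optimal $k$-means clustering. Given any $k\ge2$ centers in $\mathbb R^d$ and $\epsilon\in(0,1)$, a randomized polynomial-time algorithm gives each center an affine score that involves only $O(\log^7(k)/\epsilon^2)$ of the original features. For every point, the expected squared distance to the center of lowest score is at most $1+\epsilon$ times the squared distance to the nearest center. Hence every dataset has a $(1+\epsilon)$-optimal partition defined by such scores. A feature set shared by all clusters may need $k-1$ features for any finite approximation. We also prove that, for $\epsilon\le1/7$, affine scores need $\Omega(\log(k)/\epsilon^2)$ features per cluster in the worst case.

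## 1 Introduction

There are two ways to reduce the dimension of a clustering problem. Feature extraction builds new coordinates, and feature selection keeps some of the given ones. The main reason to prefer selection is that its output can be read: it is a list of genes or words. Boutsidis, Mahoney, and Drineas [4] began the study of selection with guarantees for the $k$-means objective, using roughly $k\log k$ features.

The two approaches have since moved far apart. For a $(1+\epsilon)$-approximation, $O(\log(k/\epsilon)/\epsilon^2)$ extracted features suffice [15], while the best bound for selection is $O(k/\epsilon^2)$ [6]. The linear dependence on $k$ is unavoidable. If the data are the origin and $k-1$ standard basis vectors, the optimal cost is zero, and discarding any of the $k-1$ features merges two points.

In that example, however, no individual cluster needs more than one feature. The experiments of [4] point the same way, since they interpret selected words by the topics in which those words occur. This suggests letting each cluster choose its own features. How many does a cluster then need, on arbitrary data, if the clustering is to remain nearly optimal?

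We prove that, for affine scores, the answer lies between $\Omega(\log(k)/\epsilon^2)$ and $O(\log^7(k)/\epsilon^2)$ for small $\epsilon$. The upper bound makes no assumption on the dimension, the sparsity of the centers, their separation, or the ratio of the largest to the smallest distance. To our knowledge, the best earlier bound was the $O(k/\epsilon^2)$ inherited from [6]. The dependence on $k$ thus drops from linear to polylogarithmic, and the dependence on $\epsilon$ is optimal.

**Definition 1** [THE K-MEANS COST] *Let the rows of $A\in\mathbb R^{n\times d}$ be $n$ points with $d$ features. The cost of a partition of the rows is the sum of the squared Euclidean distances from the points to the centroids of their parts. $F_{opt}$ is the least cost of a partition into at most $k$ parts.*

**Definition 2** [SPARSE RULE] *An $s$-sparse rule is a list of at most $k$ scores $f_a(x)=w_a^Tx+w_{a,0}$, where each $w_a\in\mathbb R^d$ has at most $s$ non-zero entries. It gives a point $x$ the label $a(x)$, the smallest index minimizing $f_a(x)$.*

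The clusters of such a rule are convex polyhedra, and any two are separated by a hyperplane involving at most $2s$ features. A label is found by comparing all the scores. By the example above, the scores together must sometimes involve $k-1$ features.

## 2 The selection algorithm and its guarantees

Algorithm 1 takes $k$ centers, which may come from any $k$-means algorithm. It does not otherwise look at the data.

The nearest-center rule already has affine scores, and one could try to sparsify each by sampling. This fails for two reasons. First, the sampling errors are heavy-tailed, and one bad score among $k$ can capture a point. Second, the errors scale with the diameter of the whole configuration, so they swamp the differences between nearby centers.

We handle the first problem by using the same random numbers for all samples, and by measuring errors in a norm built from those numbers. We handle the second by writing each score as a sum along a short path of centers, from coarse to fine. Each center chooses its path after seeing the sampling errors.

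**Parameters.** Set
$$\alpha=\epsilon/20,\quad L=\lceil\log_2k\rceil,\quad \lambda=\ln(k+1),\quad \Lambda=1+\ln k,\quad \kappa=2^{-16},$$
$$\beta=\frac{\alpha\kappa}{24000L\lambda},\qquad r=\Big\lceil\frac{3k\ln(4k)}{\alpha^2}\Big\rceil,\qquad m=\Big\lceil\frac{600\Lambda\ln(8Lk^3)}{\kappa^2\beta^2}\Big\rceil,$$
and $t_i=\beta(L+1-i)$ for $1\le i\le L$. Note that $t_i\le1$ and $r/k\le m$.

**Sparse substitutes.** For independent uniform $U_1,\dots,U_r\in(0,1)$, let
$$\omega_j=\min\{k,1/U_j\},\qquad M_j=1+\omega_j/\Lambda,\qquad M=\mathrm{diag}(M_j),\qquad \|y\|_M^2=y^TMy .$$
For non-zero $v\in\mathbb R^r$ and $t\in[0,1]$, put
$$\pi_j=\min\Big\{1,\ \frac{mv_j^2}{\|v\|^2}+\frac1k\Big\},\qquad \mu_j=\mathbf E\big[(1+tM_j)\mathbf 1[U_j>\pi_j]\big]=(1+t)(1-\pi_j)+\frac{t\ln(1/\pi_j)}{\Lambda}.$$
Our sparse substitute for $(I+tM)v$ is the vector $\sigma_t(v)$ with entries
$$\sigma_t(v)_j=\mathbf 1[U_j\le\pi_j]\,\big(1+tM_j+\mu_j/\pi_j\big)\,v_j .$$
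We set $\sigma_t(0)=0$. The error and its rescaled version are
$$Z_t(v)=\sigma_t(v)-(I+tM)v,\qquad z_i(p,q)=-\frac2\beta\,Z_{t_i}(q-p).$$

**Paths.** Let $K\subset\mathbb R^r$ have $k$ points. Lemma 4 constructs nested sets $K_0\subseteq\dots\subseteq K_L=K$ with $|K_0|=1$. Write $\rho_i(c)=\min_{q\in K_i}\|c-q\|_M$. A *path* is a sequence $P=(q_0,\dots,q_L)$ with $q_i\in K_i$. Repetitions are allowed, and $v_i=q_i-q_{i-1}$. Given shifts $\xi_{i,q}\in[0,1]$, the *energy* and the *score* of $P$ at $y\in\mathbb R^r$ are
$$H_P(y)=\sum_{i=1}^L\Big(\|y-q_i\|_M^2+z_i(q_{i-1},q_i)^T(y-q_{i-1})-\kappa\,\rho_{i-1}(q_i)^2\,\xi_{i,q_i}\Big),\tag{1}$$
$$g_P(y)=\sum_{i=1}^L\Big(v_i^T(I+t_iM)v_i-2\sigma_{t_i}(v_i)^T(y-q_{i-1})-\beta\kappa\,\rho_{i-1}(q_i)^2\,\xi_{i,q_i}\Big).\tag{2}$$

---

**Input:** distinct centers $c_1,\dots,c_k\in\mathbb R^d$, parameter $\epsilon\in(0,1)$.

1. Let $V\in\mathbb R^{d\times\nu}$ be an orthonormal basis of the span of the differences $c_a-c_b$, with rows $V_{(j)}$. Draw the $r$ rows of $R\in\mathbb R^{r\times d}$ independently: with probability $\ell_j=\|V_{(j)}\|^2/\nu$, a row has the single non-zero entry $(r\ell_j)^{-1/2}$ in position $j$. Redraw $R$ until $\|V^TR^TRV-I\|_2\le\alpha$. Let $K=\{Rc_1,\dots,Rc_k\}$.

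2. Draw $U_1,\dots,U_r$. Redraw them all until, for every $1\le i\le L$ and all $p,q,c\in K$, the vector $\sigma_{t_i}(q-p)$ has at most $4m$ non-zero entries and
$$|z_i(p,q)^T(c-p)|\le\kappa\,\|q-p\|_M\,\|c-p\|_M .\tag{3}$$

3. Construct $K_0,\dots,K_L$ by Lemma 4, in the norm $\|\cdot\|_M$.

4. Draw independent $\xi_{i,q}$, for $1\le i\le L$ and $q\in K_i$, with density proportional to $\exp(-\lambda t)$ on $[0,1]$.

5. For each $c\in K$, find a path $P(c)$ minimizing $H_P(c)$.

**Output:** the scores $f_a(x)=g_{P(Rc_a)}(Rx)$, for $a=1,\dots,k$.

Algorithm 1: Cluster-specific feature selection.

---

Running times below assume exact real arithmetic and sampling.

**Theorem 1** *Let $k\ge2$, let $c_1,\dots,c_k\in\mathbb R^d$ be distinct, and let $\epsilon\in(0,1)$. In expected time polynomial in $k$, $d$, and $1/\epsilon$, Algorithm 1 returns an $s$-sparse rule with $s=O(\log^7(k)/\epsilon^2)$. Its scores involve $O(k\log(k)/\epsilon^2)$ features altogether. For every $x\in\mathbb R^d$,*
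$$\mathbf E\,\|x-c_{a(x)}\|^2\le(1+\epsilon)\min_a\|x-c_a\|^2.\tag{4}$$

Since (4) holds point by point, it applies to future data as well. It also gives guarantees for several objectives.

**Corollary 1** *Let $s$ be as in Theorem 1.*

1. *Run Algorithm 1 on the distinct centroids of a partition of $A$ into at most $k$ parts of cost at most $\gamma F_{opt}$. The resulting partition has expected cost at most $(1+\epsilon)\gamma F_{opt}$. In particular, every dataset has an $s$-sparse rule of cost at most $(1+\epsilon)F_{opt}$.*
2. *Inequality (4) also holds for unsquared Euclidean distances, as in the $k$-median objective.*
3. *For any finite dataset and any $k$ centers, there are random scores, each a constant plus a weighted sum of at most $s$ tests $\mathbf 1[x_j>\theta]$, such that $\mathbf E\|x-c_{a(x)}\|_1\le(1+\epsilon)\min_a\|x-c_a\|_1$ for every data point $x$.*

*Proof:* With only one distinct center there is nothing to prove. For the first statement, sum (4) over the rows, and note that moving centers to centroids cannot increase the cost. The second follows from Jensen's inequality. For the third, let $\theta_1<\theta_2<\cdots$ be the values of feature $j$ on the data and the centers. Replace that feature by the features $\sqrt{\theta_{u+1}-\theta_u}\,\mathbf 1[x_j>\theta_u]$. Doing so for every $j$ turns $\ell_1$ distances into squared Euclidean distances, and Theorem 1 applies. $\diamond$

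**Theorem 2** *For every $k\ge2$ and $\epsilon\in(0,1/7]$, there is a dataset on which every $s$-sparse rule of cost at most $(1+\epsilon)F_{opt}$ has $s=\Omega(\log(k)/\epsilon^2)$.*

The exact power of $\log k$, between 1 and 7, remains open. The constants in Algorithm 1 are very large, so the improvement over $O(k/\epsilon^2)$ is asymptotic in $k$.

## 3 Related work

The algorithm of [4] samples $\Theta(k\log(k/\epsilon)/\epsilon^2)$ features by leverage scores. Faster and deterministic constant-factor methods appear in [5] and [3], and [3] also treats the case in which a partition is given. Cohen et al. [6] preserve the cost of every partition to within $1+\epsilon$ using $O(k/\epsilon^2)$ rescaled features. The nearest-centroid rule on these features is an $O(k/\epsilon^2)$-sparse rule. These methods can be run before clustering, whereas ours is run afterwards.

Cluster-specific features are common in applied work. Examples include COSA [10], CRAFT [12], and, for classification, shrunken centroids [18]. We know of no worst-case guarantee for them relative to $F_{opt}$.

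Herold et al. [13] find a $(1+\epsilon)$-approximate nearest center with constant probability, reading $\tilde O(k/\mathrm{poly}(\epsilon))$ coordinates and using near-linear space. They also obtain a constant factor in expectation. Their near-linear structure applies a dense projection to all the sampled coordinates, so every score depends on all of them. They observe that two centers can be compared using few coordinates, but those coordinates depend on the pair. Theorem 1 provides one small set per center, which serves in all its comparisons.

### 3.1 Connections with explainable clustering

Dasgupta et al. [8] describe a clustering by a decision tree with $k$ leaves and single-feature tests. Such trees can lose a factor $\Omega(k)$ for $k$-means [11] and $\Omega(\log k)$ for $k$-medians in $\ell_1$ [8]. With $(1+\delta)k$ leaves, for a small constant $\delta$, the loss for $k$-means is $\log^2k$ up to a $\log\log k$ factor [16]. We adopt from [11, 16] the form of guarantee in (4), where the algorithm sees only the centers. Sparse rules are a different kind of description, for which the loss falls to $1+\epsilon$.

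Several of our tools are borrowed. Step 1 is the sampling of [4], applied to the centers. Sampling squared entries with shared random numbers is used for inner-product sketches in [7], and the weights $1/U_j$ come from precision sampling [1]. Lemma 2 uses the method of mixtures [9]. Lemma 4 starts from halving along nearest neighbors, as in Borůvka's spanning tree algorithm. Truncated exponential variables and random shifts come from low-diameter decompositions [2, 17].

## 4 The proof of Theorem 1

We first analyze the two sampling steps and construct the hierarchy. We then show that the path chosen by a center ends at that center and remains nearly optimal at other points.

### 4.1 Notation and standard facts

$\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_2$ is the spectral norm, and $u_+=\max\{u,0\}$. The $\chi_j$ are independent uniform signs.

* **(F1)** [19, Theorem 1.1] Suppose independent positive semidefinite $\nu\times\nu$ matrices have norm at most $B$, and their sum $Y$ has mean $I$. Then $\mathbf{Pr}[\|Y-I\|_2>\alpha]\le2\nu\exp(-\alpha^2/(3B))$ for $\alpha\in(0,1)$.
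* **(F2)** [14, Lemma 6.3] For independent mean-zero random vectors $X_j$, we have $\mathbf E\|\sum_jX_j\|_\infty^2\le4\,\mathbf E\|\sum_j\chi_jX_j\|_\infty^2$.
* **(F3)** Let $T_1,\dots,T_N$ be linear combinations of the $\chi_j$ whose coefficient vectors have norm at most $\tau$. Then $\mathbf E\max_aT_a\le\tau\sqrt{2\ln N}$ and $\mathbf E\max_aT_a^2\le4\tau^2\ln(2N)$. These follow by Jensen's inequality from $\mathbf E\exp(\theta T_a)\le\exp(\theta^2\tau^2/2)$ and its consequence $\mathbf E\exp(T_a^2/(4\tau^2))\le\sqrt2$.

We also use the fact that conditioning on an event of probability at least $1/2$ at most doubles the expectation of a non-negative variable.

### 4.2 The common pool of features

**Lemma 1** *Each draw in Step 1 is accepted with probability at least $1/2$. For every fixed $e\in\mathbb R^d$, the accepted matrix satisfies*
$$\mathbf E\|Re\|^2\le2\|e\|^2,\qquad \mathbf E\|V^T(R^TR-I)e\|^2\le\alpha^2\|e\|^2 .$$

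*Proof:* The first statement is (F1) with $B=\nu/r$ and $\nu\le k$. Before conditioning, $\mathbf E\|Re\|^2\le\|e\|^2$. Also, $V^TR^TRe$ is an average of $r$ independent vectors, each with mean $V^Te$ and second moment $\sum_{j:\ell_j>0}\|V_{(j)}\|^2e_j^2/\ell_j\le\nu\|e\|^2$. Its mean squared error is therefore at most $(\nu/r)\|e\|^2\le\alpha^2\|e\|^2/2$. Conditioning at most doubles both bounds. $\diamond$

The accepted $R$ is injective on the span of $V$, so $K$ has $k$ points. We fix $R$ until Section 4.6.

### 4.3 Sparse substitutes

For an unconditioned draw of the $U_j$ we have $\mathbf E\omega_j=\Lambda$. Hence
$$\|y\|\le\|y\|_M,\qquad\mathbf E\|y\|_M^2=2\|y\|^2 .$$
The next lemma shows that the errors have Gaussian tails relative to this random norm.

**Lemma 2** *Fix $y\in\mathbb R^r$ and take an unconditioned draw of the $U_j$.*

1. *For fixed $t\in[0,1]$, $v\ne0$, and $u>0$,*
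$$\mathbf{Pr}\Big[(Z_t(v)^Ty)^2>\frac{72\Lambda u}{m}\|v\|^2\|y\|_M^2\Big]\le2\exp(-u).$$
2. *For any fixed list of $N$ such pairs $(t,v)$,*
$$\mathbf E\max_{(t,v)}\frac{(Z_t(v)^Ty)^2}{\|v\|^2}\le\frac{144\Lambda\ln(2N)}{m}\|y\|^2 .$$

*Proof:* Write $Z=Z_t(v)$. The entry $Z_j$ depends only on $U_j$. It equals $\mu_jv_j/\pi_j$ if $U_j\le\pi_j$, and $-(1+tM_j)v_j$ otherwise. So $\mathbf EZ_j=0$. We claim that always
$$Z_j^2\le9\,\omega_j\|v\|^2/m.\tag{5}$$
If $\pi_j=1$, then $Z_j=0$. Otherwise $v_j^2\le\pi_j\|v\|^2/m$, and there are two cases. If $U_j\le\pi_j$, then $\omega_j\ge1/\pi_j$, because $\pi_j\ge1/k$. Together with $\mu_j\le3$, this gives (5). If $U_j>\pi_j$, then $\pi_j\omega_j\le1$ and $1+tM_j\le3\omega_j$, which again gives (5).

For the first statement, assume $y\neq0$. Let $X_j=Z_jy_j$, $S=\sum_jX_j$, and
$$B^2=\frac{9\Lambda}{m}\|v\|^2\|y\|_M^2,\qquad b^2=\frac{9\Lambda}{m}\|v\|^2\|y\|^2 .$$
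Then $b\le B$ and $\mathbf EB^2=2b^2$. By (5), $\sum_j(X_j^2+\mathbf EX_j^2)\le B^2$.

For real $x$ we have $\exp(x-x^2/2)\le1+x+x^2/2$. For $x\ge0$ this follows from $x-x^2/2\le\ln(1+x)$, and for $x<0$ from $\exp(x)\le1+x+x^2/2$. Therefore $\mathbf E\exp(\theta X_j-\theta^2X_j^2/2)\le\exp(\theta^2\mathbf EX_j^2/2)$. By independence,
$$\mathbf E\exp(\theta S-\theta^2B^2/2)\le1\qquad\text{for all real }\theta.$$
Averaging over a centered Gaussian $\theta$ of variance $1/b^2$ yields
$$\mathbf E\Big[\frac{b}{\sqrt{B^2+b^2}}\exp\Big(\frac{S^2}{2(B^2+b^2)}\Big)\Big]\le1 .$$
The Cauchy–Schwarz inequality now gives
$$\mathbf E\exp\Big(\frac{S^2}{8B^2}\Big)\le\mathbf E\exp\Big(\frac{S^2}{4(B^2+b^2)}\Big)\le\Big(\mathbf E\frac{\sqrt{B^2+b^2}}{b}\Big)^{1/2}\le3^{1/4}<2 .$$
Markov's inequality proves the first statement.

For the second, apply (F2) to the vectors $\big(Z_t(v)_jy_j/\|v\|\big)_{(t,v)}$, which are independent over $j$. Given the $U_j$, inequality (5) lets us use (F3) with $\tau^2=(9/m)\sum_j\omega_jy_j^2$. Finally, $\mathbf E\tau^2=9\Lambda\|y\|^2/m$. $\diamond$

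For $e\in\mathbb R^r$, define
$$h(e)=\max\Big\{\|e\|_M,\ \max_{i,\ p\ne q\in K}\frac{|z_i(p,q)^Te|}{\|q-p\|_M}\Big\}.$$

**Lemma 3** *Each draw in Step 2 is accepted with probability at least $1/2$. For every fixed $e$, the accepted draw satisfies $\mathbf E\,h(e)^2\le6\|e\|^2$.*

*Proof:* Use the first part of Lemma 2 with $u=\ln(8Lk^3)$. Since $288\Lambda u/(m\beta^2)\le\kappa^2$, a union bound shows that some instance of (3) fails with probability at most $1/4$.

For each $v$ we have $\sum_j\pi_j\le m+r/k\le2m$. By the Chernoff bound, some substitute has more than $4m$ non-zero entries with probability at most $Lk^2\exp(-2m/3)\le1/4$. This proves the first statement.

Before conditioning, the second part of Lemma 2 gives
$$\mathbf E\,h(e)^2\le2\|e\|^2+\frac{576\Lambda\ln(2Lk^2)}{m\beta^2}\|e\|^2\le3\|e\|^2 .$$
Conditioning at most doubles this. $\diamond$

### 4.4 A hierarchy of logarithmic depth

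An ordinary hierarchy of nets has one level for each distance scale. The following one adapts its scale to the location and always has depth $L$.

**Lemma 4** *One can construct in polynomial time sets $K_0\subseteq\dots\subseteq K_L=K$ with $|K_0|=1$ such that, for all $c\in K$ and $1\le i\le L$:*

1. *$\rho_i(c)\le\rho_{i-1}(c)/4$.*
2. *At most one $q\in K_i$ has $\|c-q\|_M<\rho_{i-1}(c)/9$.*

*Proof:* We first define auxiliary sets, starting from $B_L=K$. If $|B_i|=1$, let $B_{i-1}=B_i$. Otherwise, properly 2-color a minimum spanning tree of $B_i$, and let $B_{i-1}$ be a smallest color class. Then $|B_i|\le2^i$, so $|B_0|=1$. Every point is adjacent in the tree to one of its nearest neighbors. Hence
$$\mathrm{dist}_M(p,B_{i-1})\le\|p-q\|_M\qquad\text{for distinct }p,q\in B_i.\tag{6}$$

Set $K_0=B_0$, and suppose $K_{i-1}\supseteq B_{i-1}$ is defined. Call a subset of $K$ *separated* if any two distinct members satisfy
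$$\|p-q\|_M\ge\tfrac14\min\{\rho_{i-1}(p),\rho_{i-1}(q)\}.$$
The set $K_{i-1}\cup B_i$ is separated. Indeed, the right side vanishes if either point is in $K_{i-1}$, and (6) covers the other pairs. Extend this set greedily to a maximal separated set $K_i$. In particular, $K_L=K$.

If $c\notin K_i$, maximality gives $q\in K_i$ with $\|c-q\|_M<\rho_{i-1}(c)/4$. This proves the first statement.

For the second, suppose distinct $p,q\in K_i$ are both at distance less than $\rho/9$ from $c$, where $\rho=\rho_{i-1}(c)$. Then $\rho_{i-1}(p)$ and $\rho_{i-1}(q)$ exceed $8\rho/9$, while $\|p-q\|_M<2\rho/9$. This contradicts separation. $\diamond$

### 4.5 The path chosen by a center

Fix the accepted $U_j$, the hierarchy, and $c\in K$. Only the shifts remain random. Write $\rho_i=\rho_i(c)$ and $P^*=P(c)=(q_0^*,\dots,q^*_L)$.

For a path $P$, write $\delta_i=\|c-q_i\|_M$. Call level $i$ *stray* if $\delta_i>2\rho_i$, and let $T(P)$ be the set of stray levels. Level 0 is never stray.

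**Lemma 5** *For all values of the shifts and every path $P$,*
$$H_P(c)-H_{P^*}(c)\ge\frac12\sum_{i\in T(P)}\delta_i^2 .$$
*In particular, $P^*$ has no stray level, and $q_L^*=c$.*

*Proof:* The $i$-th summand of $H_P(c)$ is $\delta_i^2$ plus a perturbation that depends on the path only through $q_{i-1}$ and $q_i$. We have $\rho_{i-1}(q_i)\le\|q_i-q_{i-1}\|_M\le\delta_{i-1}+\delta_i$. By this and (3), the perturbation has absolute value at most $8\kappa\max\{\delta_{i-1},\delta_i\}^2$.

Form $P'$ by replacing each stray $q_i$ by a point of $K_i$ nearest to $c$. No distance to $c$ increases, and the sum of the squared distances falls by at least $\frac34\sum_{T(P)}\delta_i^2$. The $i$-th perturbation changes only if $i-1$ or $i$ is stray, and then by at most $16\kappa\max\{\delta_{i-1},\delta_i\}^2$.

In that case $\max\{\delta_{i-1},\delta_i\}\le18\delta_j$ for some stray $j\in\{i-1,i\}$:

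* If both levels are stray, this is immediate.
* If only $i-1$ is stray, then $\delta_i\le2\rho_i\le2\rho_{i-1}<\delta_{i-1}$.
* If only $i$ is stray, then $q_i$ is not a nearest point of $K_i$. The second part of Lemma 4 gives $\delta_i\ge\rho_{i-1}/9\ge\delta_{i-1}/18$.

Each stray level is charged at most twice. The perturbations therefore change by at most $32\cdot18^2\kappa\sum_{T(P)}\delta_j^2\le\frac14\sum_{T(P)}\delta_j^2$ in total. Since $H_{P'}(c)\ge H_{P^*}(c)$, the inequality follows.

Taking $P=P^*$ shows that $T(P^*)$ is empty. As $\rho_L=0$, this forces $q_L^*=c$. $\diamond$

Next we show that near-ties are unlikely. For $q\in K_i$, let $\mathrm{val}_i(q)$ be the least value of $H_P(c)$ among paths with $q_i=q$. Let $\Gamma_i$ be the difference between the two smallest of these values, counted with multiplicity. If $|K_i|=1$, set $\Gamma_i=\infty$.

**Lemma 6** *If $\rho_{i-1}>0$, then $\mathbf{Pr}[\Gamma_i\le g]\le8\lambda g/(\kappa\rho_{i-1}^2)$ for all $g\ge0$.*

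*Proof:* Since $\exp(\lambda)-1=k$, the density of a shift $\xi$ at $t\in[0,1]$ equals $\lambda(\mathbf{Pr}[\xi>t]+1/k)$. So for all real $t$ and all $u\ge0$,
$$\mathbf{Pr}[t\le\xi\le t+u]\le\lambda u\,\big(\mathbf{Pr}[\xi>t]+1/k\big).\tag{7}$$
By Lemmas 4 and 5, $\|c-q_i^*\|_M\le\rho_{i-1}/2$. Thus $q_i^*$ lies in the fixed set $J=\{q\in K_i:\rho_{i-1}(q)\ge\rho_{i-1}/2\}$.

Fix $q\in J$ and condition on all shifts except $\xi_{i,q}$. This shift affects no value $\mathrm{val}_i(q')$ with $q'\ne q$. It enters $\mathrm{val}_i(q)$ with coefficient $-\kappa\rho_{i-1}(q)^2$. So there is a threshold $t$ such that $q$ is the unique minimizer of $\mathrm{val}_i$ exactly when $\xi_{i,q}>t$.

The event that $q_i^*=q$ and $\Gamma_i\le g$ requires $t\le\xi_{i,q}\le t+4g/(\kappa\rho_{i-1}^2)$. Applying (7) and removing the conditioning, its probability is at most
$$\frac{4\lambda g}{\kappa\rho_{i-1}^2}\Big(\mathbf{Pr}[q\text{ is the unique minimizer}]+\frac1k\Big).$$
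The expressions in parentheses sum to at most 2 over $q\in J$. $\diamond$

The path $P^*$ was optimized at $c$. The next lemma bounds the loss from using it at another point. The bound is quadratic in the displacement and is free of all the scales $\rho_i$.

**Lemma 7** *For every $y\in\mathbb R^r$, with expectation over the shifts,*
$$\mathbf E\Big[H_{P^*}(y)-\min_PH_P(y)\Big]\le\frac{4000L\lambda}{\kappa}\,h(y-c)^2 .$$

*Proof:* Let $e=y-c$ and $h=h(e)$, which does not depend on the shifts. By (1),
$$H_P(y)-H_P(c)=L\|e\|_M^2+\sum_{i=1}^LD_i(P),\qquad D_i(P)=2(c-q_i)^TMe+z_i(q_{i-1},q_i)^Te .$$
The definition of $h$ gives $|D_i(P)|\le h(\delta_{i-1}+3\delta_i)$.

Suppose $P$ first differs from $P^*$ at level $j\ge1$. Then $D_i(P)=D_i(P^*)$ for $i<j$. By the geometric decay in Lemma 4,
$$\sum_{i\ge j}|D_i(P)|\le4h\sum_{i\ge j-1}\delta_i\le\frac{32}{3}h\rho_{j-1}+4h\sum_{i\in T(P)}\delta_i .$$
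The same bound holds for $P^*$, without the last sum.

The difference $H_P(c)-H_{P^*}(c)$ is at least $\Gamma_j$. Averaging this bound with Lemma 5 shows that it is at least $\Gamma_j/2+\frac14\sum_{T(P)}\delta_i^2$. Therefore
$$H_{P^*}(y)-H_P(y)\le22h\rho_{j-1}-\frac{\Gamma_j}{2}+\sum_{i\in T(P)}\Big(4h\delta_i-\frac{\delta_i^2}{4}\Big).$$
Each term of the last sum is at most $16h^2$. It follows that
$$H_{P^*}(y)-\min_PH_P(y)\le16Lh^2+\sum_{j=1}^L\Big(22h\rho_{j-1}-\frac{\Gamma_j}{2}\Big)_+ .\tag{8}$$
The $j$-th term vanishes if $\rho_{j-1}=0$. Otherwise, by Lemma 6, its expectation is
$$\int_0^{22h\rho_{j-1}}\mathbf{Pr}[\Gamma_j\le2u]\,du\le\frac{8\lambda(22h)^2}{\kappa}=\frac{3872\lambda h^2}{\kappa}.$$
Substituting into (8) proves the lemma. $\diamond$

### 4.6 Completing the proof

**Sparsity and time.** By (2), each $g_P$ is affine with at most $4mL$ non-zero coefficients. Each coordinate of $Rx$ is one rescaled feature, so the same holds for $f_a$. We have $1/\beta=O(\log^2(k)/\epsilon)$ and $m=O(\log^6(k)/\epsilon^2)$. Hence $s=4mL=O(\log^7(k)/\epsilon^2)$. At most $r$ features occur altogether.

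Steps 1 and 2 each take at most two draws in expectation. Step 5 is a shortest-path computation in a layered graph with at most $k$ vertices per layer. The expected time is therefore polynomial.

**Scores and energies.** Substitute $\sigma_{t_i}(v_i)=(I+t_iM)v_i-\frac\beta2z_i(q_{i-1},q_i)$ into (2). The terms of the $i$-th summand involving $I+t_iM$ add up to
$$\big(\|y-q_i\|^2-\|y-q_{i-1}\|^2\big)+t_i\big(\|y-q_i\|_M^2-\|y-q_{i-1}\|_M^2\big).$$
Sum over $i$, using $t_i-t_{i+1}=\beta$, $t_L=\beta$, and $t_1=\beta L$. This gives
$$g_P(y)=\|y-q_L\|^2+\beta H_P(y)-\big(\|y-q_0\|^2+\beta L\|y-q_0\|_M^2\big).\tag{9}$$
The last bracket is the same for all paths.

**The proof of (4).** Fix $x$ and a nearest center $c^*$. Let $\hat c=c_{a(x)}$, $e=x-c^*$, and $u=\hat c-c^*$. By Lemma 5, the chosen paths end at their own centers. The score of $\hat c$ at $x$ is at most that of $c^*$, so (9) gives
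$$\|R(e-u)\|^2-\|Re\|^2\le W,\qquad W=\beta\Big(H_{P(Rc^*)}(Rx)-\min_PH_P(Rx)\Big).$$
Lemmas 7, 3, and 1, applied in that order, give
$$\mathbf EW\le\frac{24000\beta L\lambda}{\kappa}\,\mathbf E\|Re\|^2\le2\alpha\|e\|^2 .$$
Let $\zeta=\|V^T(R^TR-I)e\|$. Since $u$ lies in the span of $V$,
$$\begin{aligned}\|x-\hat c\|^2-\|e\|^2&=\|R(e-u)\|^2-\|Re\|^2-u^T(R^TR-I)u+2u^T(R^TR-I)e\\&\le W+\alpha\|u\|^2+2\|u\|\zeta\\&\le W+2\alpha\|u\|^2+\zeta^2/\alpha .\end{aligned}$$
Because $c^*$ is a nearest center, $\|u\|\le2\|x-\hat c\|$. Taking expectations and using Lemma 1,
$$(1-8\alpha)\,\mathbf E\|x-\hat c\|^2\le(1+3\alpha)\|e\|^2 .$$
For $\alpha=\epsilon/20$ we have $(1+3\alpha)/(1-8\alpha)\le1+\epsilon$. This proves Theorem 1. $\diamond$

## 5 The proof of Theorem 2

The label depends on all the scores, so a sparse rule might benefit from features that the winning score does not contain. The next lemma limits this benefit.

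**Lemma 8** *Let $x$ be uniform on $\{-1,1\}^d$. For any $s$-sparse rule and any $b_1,\dots,b_k\in[-1,1]^d$,*
$$\mathbf E\,b_{a(x)}^Tx\le2\sqrt{2s\ln k}.$$

*Proof:* Write $b_a=b_a'+b_a''$, where $b_a'$ is the restriction of $b_a$ to the support of $w_a$. Let $u_a=-\mathrm{sign}(w_a)\in\{-1,0,1\}^d$.

Fix $j$ and all coordinates of $x$ except $x_j$. Let $a^+$ and $a^-$ be the labels for $x_j=1$ and $x_j=-1$. We claim that
$$b''_{a^+,j}-b''_{a^-,j}\le u_{a^+,j}-u_{a^-,j}.\tag{10}$$
This is clear if $a^+=a^-$. Otherwise, comparing the two scores at both points gives $w_{a^+,j}\le w_{a^-,j}$. Equality would make the scores tie at both points, contradicting the tie-breaking rule. So the inequality is strict.

If both weights are non-zero, the left side of (10) is zero and the right side is non-negative. If exactly one is non-zero, the left side is at most 1 and the right side equals 1. This proves (10).

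Averaging (10) and summing over $j$ gives $\mathbf E\,(b''_{a(x)})^Tx\le\mathbf E\,u_{a(x)}^Tx$. Hence
$$\mathbf E\,b_{a(x)}^Tx\le\mathbf E\max_a\,(b_a'+u_a)^Tx .$$
Since $\|b'_a+u_a\|\le2\sqrt s$, the lemma follows from (F3). $\diamond$

**The dataset.** Let $\ell=\lfloor\log_2k\rfloor$, $D=\lfloor1/(48\epsilon^2)\rfloor\ge1$, and $d=\ell D$. Split the features into $\ell$ blocks of size $D$.

Choose $k$ *anchors*. The first $2^\ell$ are the vectors in $\{-1,1\}^d$ that are constant on each block. The others are distinct points at distance at least $\sqrt{2d}$ from all of $\{-1,1\}^d$. The data consist of the $n_0=2^d$ points of $\{-1,1\}^d$, together with $N$ copies of every anchor. Take $N\ge n_0/\epsilon$ so large that any cluster containing all copies of two anchors costs more than $4dn_0$.

**The optimum.** A sum $S$ of $D$ random signs has $\mathbf E|S|\ge(\mathbf ES^2)^{3/2}/(\mathbf ES^4)^{1/2}\ge\sqrt{D/3}$. Assigning each cube point to the anchor given by its blockwise majorities shows that
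$$F_{opt}\le n_0\big(2d-2\ell\sqrt{D/3}\big)=2dn_0\big(1-1/\sqrt{3D}\big).\tag{11}$$

**A sparse rule.** Consider an $s$-sparse rule of cost at most $(1+\epsilon)F_{opt}\le4dn_0$. It gives equal points equal labels, so each cluster contains the copies of exactly one anchor. A cluster consisting of $N$ copies of an anchor $b$ and a set $Y$ of cube points has cost
$$\sum_{x\in Y}\|x-b\|^2-\frac{\|\sum_{x\in Y}(x-b)\|^2}{N+|Y|}\ \ge\ \frac{N}{N+|Y|}\sum_{x\in Y}\|x-b\|^2\ \ge\ (1-\epsilon)\sum_{x\in Y}\|x-b\|^2 .$$

Let $b_a$ be the anchor with label $a$ if that anchor is in the cube, and let $b_a=0$ otherwise. In either case, a cube point $x$ with label $a$ has squared distance at least $2d-2b_a^Tx$ from its anchor. By Lemma 8, the rule costs at least
$$2dn_0(1-\epsilon)(1-\theta),\qquad\theta=2\sqrt{2s\ln k}\,/\,d .$$
Comparing with (11) gives $\theta\ge1/\sqrt{3D}-2\epsilon\ge1/(2\sqrt{3D})$. Therefore
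$$s\ge\frac{\ell^2D}{96\ln k}=\Omega\big(\log(k)/\epsilon^2\big).$$
This proves Theorem 2. $\diamond$

The same bound holds when each score is a sum of arbitrary functions of $s$ individual features, because such a score is affine on the cube.
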